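# GANs with Set-Wise Fitting that Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhang showed that training a generative adversarial network (GAN) amounts to moving samples along a convergent gradient flow and then refitting the generator by mean squared error (MSE). They identified the MSE as a cause of divergence and proposed replacing it by a distance between distributions. We show that this replacement can turn a globally convergent algorithm into an arbitrary dynamical system, even when the discriminator is optimal, the steps are small, and the generator can reproduce the data exactly. For fitting by an $f$-divergence, this happens when only the output bias is trained and the data density is Gaussian outside an arbitrarily small ball. For fitting by a kernel distance, it happens for every smooth positive data density, in a model where the GAN loss is strongly convex. Finally, no smooth criterion avoids failure without reproducing the MSE update: either it is infinitesimally the Wasserstein distance, or it fails on a problem that MSE fitting solves from every initial point.

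## 1. Introduction

Training a generative model means adjusting a parameter $\theta$ until the density $\rho_\theta$ of a generated sample $G_\theta(Z)$ agrees with the data density $\rho_{\rm d}$. For the GANs of Goodfellow et al. (2014), the problem is

$$\min_\theta\ J(\theta):=\operatorname{JSD}(\rho_\theta,\rho_{\rm d}),\tag{1}$$

where JSD is the Jensen–Shannon divergence.

Huang and Zhang (2023) studied the gradient flow of JSD on the space of densities. They proved that it converges to $\rho_{\rm d}$, under mild regularity of $\rho_{\rm d}$ and for initial densities bounded by a multiple of it. They also split each GAN update into two steps. First, the samples $G_\theta(z^{(i)})$ move along the flow for a time $\varepsilon$, to points $y^{(i)}$. Then $\theta$ takes a gradient step on the MSE between $G_\theta(z^{(i)})$ and $y^{(i)}$.

Since the flow converges and GANs often do not, they attributed a source of divergence to the second step. The MSE is a *point-wise* criterion, whereas only the distribution of the samples matters. Their Section 3.3 therefore proposes a *set-wise* criterion in its place, and leaves the analysis open.

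This paper shows that the convergence of the flow does not carry over to the proposed algorithm. The failure is as severe as it could be: set-wise fitting can follow *any* prescribed vector field in parameter space, on problems where MSE fitting converges globally. We prove this for $f$-divergences, including JSD itself (Theorem 4), and for maximum mean discrepancies (Theorem 5). Theorem 6 treats all smooth criteria and shows that only those which reproduce the MSE update can be as reliable as the MSE.

**Our Methodology.** For small $\varepsilon$, a fitting criterion pairs the velocity of the flow with the tangent vectors of the model through an inner product. With the MSE, the result is $-\nabla J$. Other inner products react to features that $J$ barely detects.

For an $f$-divergence, we perturb a Gaussian log-density by a function $h$. The landscape of $J$ is stable when $h$ and $\int|\nabla h|^2$ are small, but the set-wise update contains the cubic expression $|\nabla h|^2\nabla h$. Thin asymmetric bumps make the former negligible and the latter large. Each bump adds one "neuron" to the update, whose activation is the square of the discriminator (Lemma 12). These neurons are universal approximators (Lemma 14). For a kernel, the neurons come instead from rapid oscillations of the model, which the kernel averages out but the discriminator does not.

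**Relations to the Literature.** Least-squares fitting to transported samples appears in Wang and Liu (2016), Johnson and Zhang (2018), and Gao et al. (2019). It is also used in recent one-step generative models; see Gretton et al. (2026), whose Proposition 8 is a general form of the gradient identity in Lemma 3(i).

Projecting a gradient flow in the metric of Otto (2001) preserves its gradient structure (Liu et al., 2022). Projection in the Fisher metric is the basis of the filter of Brigo et al. (1998). In model reduction, it is known that the stability of a projected system depends on the inner product (Rowley et al., 2004). Our contribution is to show that, for the GAN flow, the standard set-wise criteria produce arbitrary dynamics. Results of this type go back to Smale (1976) for competing species. Our approximation arguments borrow the duality method of Cybenko (1989) and the differentiation in the weights of Leshno et al. (1993).

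Two known causes of divergence play no part here. The cycles of Mescheder et al. (2018) come from a discriminator that lags behind the generator. The examples of Xu and Li (2024, 2025) come from a loss of regularity in the Euler scheme. Our discriminator is optimal, our densities stay smooth, and the failure persists as $\varepsilon\to0$.

**Organization of the paper.** Section 2 defines the two algorithms. Section 3 states the results and their consequences. Sections 4, 5, and 6 prove the three theorems, and the appendices contain the remaining proofs.

**Notation.** We write $\gamma$ for the standard Gaussian density on $\mathbb R^d$, $\mathbb B$ for the closed unit ball of $\mathbb R^p$, and
$$\mathcal T:=\Big\{u\in C_c^\infty(\mathbb R^d):\int u=0\Big\}.$$
The norm of $L^q(\mathbb R^d)$ is $\|\cdot\|_q$. The norm $\|\cdot\|_{C^r(K)}$ is the supremum over $K$ of all derivatives of order at most $r$, where $r\ge1$. For a vector-valued function, $\nabla$ denotes the Jacobian matrix.

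## 2. Preliminaries

### 2.1 Models

A *model* is a family of positive densities $\rho_\theta$, smooth in $(\theta,x)$, that equals $\rho_{\rm d}$ at $\theta=0$.

**Definition 1.**

(i) In the *translation model*, $\theta\in\mathbb R^d$ and $\rho_\theta=\rho_{\rm d}(\cdot-\theta)$. Here $\rho_{\rm d}=e^{-V}/C_V$, where $V(x)=\frac12|x|^2+g(x)$, $g$ is a Schwartz function, and $C_V=\int e^{-V}$.

(ii) A model is *localized* if $\rho_\theta=\rho_{\rm d}$ outside a fixed compact set.

(iii) A *linear model* is a localized model $\rho_\theta=(1+\theta\cdot a)\rho_{\rm d}$, $\theta\in\mathbb B$. Here $a\in C_c^\infty(\mathbb R^d;\mathbb R^p)$ has linearly independent components, $|a|\le\frac12$, and $\int a\rho_{\rm d}=0$.

Let $G^*(Z)$ have density $\rho_{\rm d}$. The translation model is generated by $G_\theta=G^*+\theta$, so only the output bias remains to be learned. For a localized model, we compose $G^*$ with the diffeomorphisms of Moser (1965) that carry $\rho_{\rm d}$ to $\rho_\theta$. They are smooth in $\theta$ and equal the identity outside a compact set.

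### 2.2 Point-Wise and Set-Wise Fitting

The optimal discriminator is $D_\theta=\rho_{\rm d}/(\rho_{\rm d}+\rho_\theta)$, and the velocity of the flow is

$$b_\theta:=\frac{\nabla D_\theta}{2(1-D_\theta)}=-\nabla\psi_\theta,\qquad \psi_\theta:=\frac12\ln\frac{2\rho_\theta}{\rho_\theta+\rho_{\rm d}}.\tag{2}$$

Let $Y_{\theta,\varepsilon}:=G_\theta(Z)+\varepsilon b_\theta(G_\theta(Z))$, and let $\nu_{\theta,\varepsilon}$ be its law. With the optimal discriminator, exact expectations, and learning rate $\alpha>0$, Algorithm 1 of Huang and Zhang (2023) reads

$$\theta_{n+1}=\theta_n-\alpha\,\nabla_{\theta'}\,\tfrac12\,\mathbb E\big|G_{\theta'}(Z)-Y_{\theta_n,\varepsilon}\big|^2\Big|_{\theta'=\theta_n}.\tag{P}$$

Its set-wise version, for a criterion $\mathcal S$ that compares two distributions, is

$$\theta_{n+1}=\theta_n-\alpha\,\nabla_{\theta'}\,\mathcal S(\rho_{\theta'},\nu_{\theta_n,\varepsilon})\Big|_{\theta'=\theta_n}.\tag{S}$$

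The two standard families of criteria are

$$\mathcal S_f(\rho,\nu):=\int f\Big(\frac\nu\rho\Big)\rho,\qquad \mathcal S_k(\rho,\nu):=\frac12\iint k(x,y)(\rho-\nu)(x)(\rho-\nu)(y)\,dx\,dy.$$

We take $f$ smooth and convex on $(0,\infty)$, with $f(1)=0$ and $f''(1)=1$. We also require $|f^{(j)}(t)|\le C_j(t^{C_j}+t^{-C_j})$ for every $j\ge0$. Up to constant factors, this covers JSD, both Kullback–Leibler divergences, and the squared Hellinger and $\chi^2$ divergences.

The kernel $k$ is symmetric and positive definite, with bounded derivatives of every order $j\ge0$, and $\iint k(x,y)u(x)u(y)>0$ for all nonzero $u\in\mathcal T$. Gaussian kernels qualify. The criterion $\mathcal S_k$ is half the squared maximum mean discrepancy (Gretton et al., 2012).

For general criteria, let $\mathcal Q$ be the set of positive densities in $\gamma+\mathcal T$. A finite-parameter family in $\mathcal Q$ is *smooth* if it is jointly smooth and equals $\gamma$ outside a fixed compact set.

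**Definition 2.** A function $\mathcal S:\mathcal Q\times\mathcal Q\to[0,\infty)$ that vanishes on the diagonal is a *regular criterion* if it is $C^2$ along every pair of smooth families, and each $\rho\in\mathcal Q$ carries an inner product $\langle\cdot,\cdot\rangle_\rho$ on $\mathcal T$ such that
$$-\partial_s\partial_t\,\mathcal S(\rho^s,\nu^t)=\langle\partial_s\rho^s,\partial_t\nu^t\rangle_\rho\quad\text{at }s=t=0$$
for all smooth curves with $\rho^0=\nu^0=\rho$.

### 2.3 Problem Formulation

The following computation is carried out in Appendix A.

**Lemma 3.** *Consider a translation model or a localized model.*

*(i) Update (P) is $\theta_{n+1}=\theta_n-\alpha\varepsilon\nabla J(\theta_n)$.*

*(ii) For $\mathcal S_f$ and $\mathcal S_k$, update (S) is $\theta_{n+1}=\theta_n+\alpha\varepsilon F_\varepsilon(\theta_n)$, with $F_\varepsilon(0)=0$. As $\varepsilon\to0$, $F_\varepsilon$ converges in $C^r$ on compact sets, for every $r$, to*

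$$F(\theta)=\int\nabla\phi_\theta\;b_\theta\,\rho_\theta\,dx,\qquad \phi_\theta:=\begin{cases}\nabla_\theta\ln\rho_\theta&\text{for }\mathcal S_f,\\ \int k(\cdot,y)\nabla_\theta\rho_\theta(y)\,dy&\text{for }\mathcal S_k.\end{cases}\tag{3}$$

*(iii) For a regular criterion and a localized model in $\mathcal Q$, update (S) has the same form. In this case $F_\varepsilon$ converges uniformly on compact sets to the continuous field*

$$F_i(\theta)=\big\langle\partial_{\theta_i}\rho_\theta,\ \operatorname{div}(\rho_\theta\nabla\psi_\theta)\big\rangle_{\rho_\theta}.\tag{4}$$

We call $F$ the *set-wise field*. Our question is which fields can occur when (P) converges from every initial point.

## 3. Main Results and Contributions

Our first result concerns the simplest trainable generator.

**Theorem 4.** *Let $W$ be a smooth vector field on $\mathbb R^d$, let $K\subset\mathbb R^d\setminus\{0\}$ be compact, and let $r\ge1$, $q\in[2,3)$, $\delta>0$. There is a smooth $g$, supported in $\{|x|<\delta\}$ and satisfying $\|g\|_\infty+\|\nabla g\|_q<\delta$, whose translation model has the following properties.*

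*(i) If $\alpha\varepsilon$ is small enough, (P) converges to $0$ from every $\theta_0\in\mathbb R^d$.*

*(ii) For every criterion $\mathcal S_f$, the set-wise field satisfies $\|F-W\|_{C^r(K)}<\delta$.*

For kernels, the data density can be prescribed and problem (1) can be convex.

**Theorem 5.** *Fix a kernel $k$ and a smooth positive density $\bar\rho$ on $\mathbb R^d$. Let $W$ be a smooth vector field on $\mathbb R^p$ with $W(0)=0$, and let $r\ge1$, $\delta>0$.*

*(i) If $\nabla W(0)=0$, there are a linear model with $\rho_{\rm d}=\bar\rho$ and a constant $\lambda>0$ such that the set-wise field of $\mathcal S_k$ satisfies $\|\lambda F-W\|_{C^r(\mathbb B)}<\delta$.*

*(ii) For arbitrary $\nabla W(0)$, the same holds with $\lambda=1$, for a density $\rho_{\rm d}$ obtained by mixing into $\bar\rho$ finitely many Gaussians of total weight less than $\delta$.*

*In both cases $J$ is strongly convex, and for $\alpha\varepsilon\le1$, (P) converges geometrically to $0$ from every $\theta_0\in\mathbb B$.*

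The constant $\lambda$ only rescales the learning rate. The third result shows that choosing some other criterion does not remove the problem.

**Theorem 6.** *For every regular criterion, one of the following holds.*

*(i) There is a function $c:\mathcal Q\to(0,\infty)$ such that*

$$\langle u,-\operatorname{div}(\rho\nabla\chi)\rangle_\rho=c(\rho)\int u\chi\qquad\text{for all }\rho\in\mathcal Q,\ u\in\mathcal T,\ \chi\in C_c^\infty(\mathbb R^d).\tag{5}$$

*Then $F(\theta)=-c(\rho_\theta)\nabla J(\theta)$ for every localized model in $\mathcal Q$.*

*(ii) There is a localized model in $\mathcal Q$, with $\theta\in\mathbb R$, such that the following holds whenever $\varepsilon$ and $\alpha\varepsilon$ are small enough. Update (P) converges to $0$ from every $\theta_0$, while (S) satisfies $J(\theta_n)\ge J(1)>0$ for all $n$ and every $\theta_0\ge1$.*

**Remark 7.** Theorem 4 is sharp in two respects. First, the origin must be excluded from $K$. Indeed, differentiating (8) below gives $\nabla F(0)=-\frac14\int(\nabla^2V)^2\rho_{\rm d}$, which is negative definite. So the true parameter is always locally attracting, although its basin can be arbitrarily small. Second, the theorem fails for $q=3$. If $g$ is supported in a sufficiently small ball around $0$ and $\|g\|_\infty+\|\nabla g\|_3\to0$, Lemma 12 shows that $F$ converges on $K$ to the field of the Gaussian model.

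**Remark 8.** Fitting more thoroughly does not help. Suppose the gradient step in (S) is replaced by global minimization over $\theta'$. In Theorem 4, and in the interior of $\mathbb B$ in Theorem 5, the limiting field still approximates $W$ up to a positive constant factor. See Appendix B.

### 3.1 Connection to the Wasserstein Distance

Identity (5) is the defining relation of Otto's metric, the infinitesimal form of the quadratic Wasserstein distance. On minibatches, this distance is the MSE after an optimal rematching of the samples, which is the remedy pictured in Figure 1 of Huang and Zhang (2023). The classical cyclical monotonicity argument shows that it changes nothing when steps are small.

**Proposition 9.** *Suppose $\varepsilon\operatorname{Lip}(b_\theta)<1$. Let $x_1,\dots,x_m$ be distinct and $y_i=x_i+\varepsilon b_\theta(x_i)$. Then the identity is the unique permutation $\pi$ that minimizes $\sum_i|x_{\pi(i)}-y_i|^2$. In particular, the rematched MSE and the MSE have the same gradient at the current parameter.*

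*Proof.* We have $y_i=\nabla\Phi(x_i)$ for the strictly convex function $\Phi=\frac12|x|^2-\varepsilon\psi_\theta$. For any other permutation,
$$\sum_iy_i\cdot(x_{\pi(i)}-x_i)<\sum_i\big(\Phi(x_{\pi(i)})-\Phi(x_i)\big)=0.$$
Expanding the squares gives the first claim. The strict inequalities persist when the $x_i$ move slightly with the $y_i$ fixed, which gives the second. ∎

### 3.2 Implication for the Divergence of GANs

The limiting equation $\dot\theta=F(\theta)$ inherits every feature of $W$ that survives small $C^r$ perturbations. Examples are spurious attractors, limit cycles and, with three or more parameters, chaotic hyperbolic sets. Here is an explicit consequence for the discrete algorithm, proved in Appendix B.

**Corollary 10.** *Let $0<\varrho\le\frac14$. The models in Theorem 4 (with $d=2$) and Theorem 5(i) (with $p=2$) can be chosen so that the following holds whenever $\varepsilon$ and $\alpha\varepsilon$ are small enough. From every $\theta_0$ with $\varrho\le|\theta_0|\le1$, the iterates of (S) enter the annulus $\frac14\le|\theta|\le\frac34$ and wind around it forever. In Theorem 5(ii), this can be achieved for every $\theta_0\in\mathbb B\setminus\{0\}$.*

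Instability also occurs without any elaborate construction.

**Example 11.** Take $d=1$, $k(x,y)=e^{-(x-y)^2/2}$, and the translation model of
$$\rho_{\rm d}=0.9\,N(0,1)+0.1\,N(2,s^2).$$
For small $s$ we have $F'(0)>0$; see Appendix B. Thus, for small steps, the true parameter repels (S), while it attracts (P).

The MSE is protected by a simple inequality. If $G_{\theta'}$ fits $Y_{\theta,\varepsilon}$ at least as well as $G_\theta$ does, then expanding the square gives
$$\mathbb E\big[(G_{\theta'}-G_\theta)\cdot b_\theta(G_\theta)\big]\ge\frac1{2\varepsilon}\,\mathbb E|G_{\theta'}-G_\theta|^2.$$
The left-hand side is the first-order decrease of JSD. So even an incomplete MSE fit points downhill, and our results show that a complete set-wise fit need not.

These results concern exact expectations and steps that are small relative to the example. They do not address large displacements, which are part of the motivation in Huang and Zhang (2023). Nor do they say that set-wise fitting is harmful in every model.

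## 4. Fitting by an $f$-Divergence

Consider the translation model, and set $U:=V(\cdot+\theta)$ and $\mu(s,t):=1/(e^s+e^t)$. By (2),

$$(b_\theta\rho_\theta)(\cdot+\theta)=-\frac1{2C_V}\,\mu(V,U)(\nabla U-\nabla V).\tag{6}$$

Since $G_\theta=G^*+\theta$, Lemma 3(i) gives

$$\nabla J(\theta)=-\int b_\theta\rho_\theta=\frac1{2C_V}\int\mu(V,U)(\nabla U-\nabla V).\tag{7}$$

In (3) we have $\phi_\theta=\nabla V(\cdot-\theta)$. Hence the set-wise field, which does not depend on $f$, is

$$F[g](\theta)=\frac1{C_V}\int\Psi[V,U],\qquad\Psi[V,U]:=-\frac12\mu(V,U)\,\nabla^2V\,(\nabla U-\nabla V).\tag{8}$$

### 4.1 The Effect of a Thin Bump

Fix a ball $B=\{|x|<\varrho\}$ and a function $g_0\in C_c^\infty(B)$. For $x\in\overline B$, define
$$N_x(\theta):=\sigma\Big(x\cdot\theta+\tfrac12|\theta|^2-g_0(x)\Big),\qquad\sigma(t):=(1+e^t)^{-2}.$$

**Lemma 12.** *Let $h_n\in C_c^\infty(B)$ satisfy $\|h_n\|_\infty+\|\nabla h_n\|_2\to0$ and $\sup_n\|\nabla h_n\|_3<\infty$. Suppose that $|\nabla h_n|^2\nabla h_n\,dx$ converges weakly to a vector measure $m$ on $\overline B$. Then, with $V=\frac12|x|^2+g_0$,*
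$$F[g_0+h_n]\longrightarrow F[g_0]+\frac1{4C_V}\int N_x\,e^{-V(x)}\,dm(x)$$
*in $C^r(K)$, for every $r$ and every compact $K\subset\{|\theta|>2\varrho\}$.*

*Proof.* Write $h=h_n$ and $h^\theta=h(\cdot+\theta)$. For $|\theta|>2\varrho$ these functions have disjoint supports. Therefore
$$\Psi[V+h,U+h^\theta]-\Psi[V,U]=\big(\Psi[V+h,U]-\Psi[V,U]\big)+\big(\Psi[V,U+h^\theta]-\Psi[V,U]\big).$$

In the second bracket, substitute $x-\theta$ for $x$. The result is supported in $B$, and $\theta$ no longer appears in the argument of $h$. Since $\Psi$ is affine in $\nabla U$, this bracket and each of its $\theta$-derivatives are $O(|h|+|\nabla h|)$, uniformly on $B\times K$. Its integral thus tends to $0$ in $C^r(K)$.

For the first bracket, use $\nabla^2V\nabla V=\frac12\nabla|\nabla V|^2$ and integrate by parts. This gives $\int\Psi[V,U]=\int\widetilde\Psi[V,U]$, where
$$\widetilde\Psi[V,U]:=-\frac14|\nabla V|^2\,\nabla\big(\mu(V,U)\big)+\frac12\nabla V\,\operatorname{div}\big(\mu(V,U)\nabla U\big).$$
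The same identity holds with $V+h$ in place of $V$ and $U$ unchanged. Now $\widetilde\Psi$ contains no second derivatives of $V$, and it is a cubic polynomial in $\nabla V$. As $-\partial_s\mu(s,t)=e^{-s}\sigma(t-s)$, we obtain
$$\widetilde\Psi[V+h,U]-\widetilde\Psi[V,U]=\frac14e^{-V-h}\sigma(U-V-h)\,|\nabla h|^2\nabla h+R.$$
Here $R$ is supported in $B$, and $R$ and each of its $\theta$-derivatives are $O(|h|+|\nabla h|+|\nabla h|^2)$. Hence $\int R\to0$ in $C^r(K)$.

Removing $h$ from the coefficient of the cubic term costs $O(\|h\|_\infty\|\nabla h\|_3^3)$ in $C^r(K)$, which also tends to $0$. For $x\in B$ we have $x+\theta\notin B$, so $\sigma(U-V)(x)=N_x(\theta)$. Weak convergence now gives pointwise convergence of the remaining integral and of all its $\theta$-derivatives. These derivatives are uniformly bounded on compact sets, so the convergence is uniform. Finally, $C_{V+h_n}\to C_V$. ∎

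**Lemma 13.** *Let $m=\sum_{j=1}^Nw_j\delta_{x_j}$, with distinct $x_j\in B$ and $w_j\in\mathbb R^d$. There is a sequence $h_n$ as in Lemma 12, with limit $m$, such that $\|\nabla h_n\|_q\to0$ for every $q\in[2,3)$.*

*Proof.* The supports will shrink to the points $x_j$, so it suffices to treat one atom $w\delta_x$ with $w\ne0$. Use orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, centered at $x$, with the $t$-axis pointing along $w$.

Choose $P\in C_c^\infty(\mathbb R)$ with $\int(P')^3=1$; a multiple of a bump that rises steeply and falls slowly will do. Choose $\chi\in C_c^\infty(\mathbb R^{d-1})$ with $\int\chi^3=1$, and take $\chi=1$ if $d=1$. For $s\downarrow0$ and $\tau:=1/|\ln s|$, set
$$h(t,y):=|w|^{1/3}s^{2/3}\tau^{-(d-1)/3}\,P(t/s)\,\chi(y/\tau).$$
Then $\|h\|_\infty\to0$, $\|\partial_th\|_3$ is constant, and $\|\nabla_yh\|_3=O(s/\tau)\to0$. Moreover, $(\partial_th)^3\,dt\,dy$ converges weakly to $|w|\delta_x$. Hence $|\nabla h|^2\nabla h$ converges weakly to $w\delta_x$. The volume of the support tends to $0$, so Hölder's inequality gives $\|\nabla h\|_q\to0$ for $q<3$. ∎

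### 4.2 Universal Approximation

The neurons $N_x$ have no free bias. A flat choice of $g_0$ supplies one.

**Lemma 14.** *Suppose $g_0(x)=\eta e^{-1/|x|^2}$ near $0$, for some $\eta>0$. Then the span of $\{N_x:x\in B\}$ is dense in $C^\infty(\mathbb R^d)$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that a compactly supported distribution $\Lambda$ that annihilates every $N_x$ is zero. Let $\Lambda$ act in the variable $\theta$, and set
$$H(x,\beta):=\Lambda\big(\sigma(x\cdot\theta+\tfrac12|\theta|^2-\beta)\big).$$
Since $\sigma$ is holomorphic in a strip around $\mathbb R$, $H$ is real analytic on $\mathbb R^{d+1}$. By assumption, $H(x,g_0(x))=0$ on $B$.

Suppose $H\not\equiv0$. Near the origin, write $H=\sum_{j\ge j_0}\beta^jH_j(x)$ with $H_{j_0}\not\equiv0$. Setting $\beta=g_0(x)$ and dividing by $g_0(x)^{j_0}$ gives $H_{j_0}(x)=O(e^{-1/|x|^2})$. This is impossible for a nonzero analytic function. Hence $H\equiv0$.

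As $\beta\to-\infty$, the function $e^{-2\beta}\sigma(t-\beta)=(e^\beta+e^t)^{-2}$ tends to $e^{-2t}$, locally uniformly with all derivatives. Therefore $\Lambda(e^{-2x\cdot\theta-|\theta|^2})=0$ for all $x$. Differentiating at $x=0$ shows that $e^{-|\theta|^2}\Lambda$ annihilates all polynomials, so $\Lambda=0$. ∎

### 4.3 Convergence of Point-Wise Fitting

**Lemma 15.** *There is $\delta_0>0$, depending only on $d$, such that Theorem 4(i) holds whenever $\|g\|_\infty+\|\nabla g\|_2<\delta_0$.*

*Proof.* Write $J(\theta)=\int\Phi(\rho_{\rm d}(x),\rho_{\rm d}(x+\theta))\,dx$, where $\Phi$ is the integrand of JSD and satisfies $\partial_s\partial_t\Phi(s,t)=-1/(2(s+t))$. Differentiate in $\theta$, substitute $x-\theta$ for $x$, and differentiate again. This yields
$$\nabla^2J(\theta)=\frac1{4C_V}\int\frac{(e^{-U/2}\nabla U)(e^{-V/2}\nabla V)^{\top}}{\cosh((U-V)/2)}.$$
By the Cauchy–Schwarz inequality, $\nabla^2J$ is bounded by some $L<\infty$.

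As $\|g\|_\infty+\|\nabla g\|_2\to0$, we have $e^{-V/2}\nabla V\to e^{-|x|^2/4}x$ in $L^2$. Since $1/\cosh$ is bounded and Lipschitz, $\nabla^2J$ converges uniformly in $\theta$ to its value for $g=0$. That value is $\frac14I$ at $\theta=0$. So there is $r_0>0$ such that, for small $\delta_0$, $\nabla^2J\succeq\frac18I$ on $\{|\theta|\le r_0\}$. The only critical point in this ball is $0$.

For $|\theta|\ge r_0$, formula (7) gives
$$2C_V\,\theta\cdot\nabla J(\theta)\ge|\theta|^2\|\mu(V,U)\|_1-2|\theta|\,\|\mu(V,U)\|_2\|\nabla g\|_2.$$
If $\|g\|_\infty\le1$ and $y=x+\theta/2$, then $\mu(V,U)(x)$ is within absolute constant factors of
$$e^{-|\theta|^2/8}\,e^{-|y|^2/2-|\theta\cdot y|/2}.$$
Thus $\|\mu(V,U)\|_2\le C_d(1+|\theta|)\|\mu(V,U)\|_1$. Taking $\delta_0<r_0/(2C_d(1+r_0))$ gives $\theta\cdot\nabla J(\theta)>0$. Hence $0$ is the only critical point of $J$.

Finally, $J<\ln2$ and $J(\theta)\to\ln2$ as $|\theta|\to\infty$, so $\{J\le J(\theta_0)\}$ is compact. For $\alpha\varepsilon\le1/L$, Lemma 3(i) gives
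$$J(\theta_{n+1})\le J(\theta_n)-\tfrac12\alpha\varepsilon|\nabla J(\theta_n)|^2.$$
It follows that $\nabla J(\theta_n)\to0$, and so $\theta_n\to0$. ∎

**Proof of Theorem 4.** Choose $\varrho<\delta$ with $K\subset\{|\theta|>2\varrho\}$. Take $g_0$ as in Lemma 14, scaled so that
$$\|g_0\|_\infty+\|\nabla g_0\|_q<\delta,\qquad\|g_0\|_\infty+\|\nabla g_0\|_2<\delta_0.$$
Applying Lemma 14 to each component, we find distinct $x_j\in B$ and vectors $\xi_j$ with
$$\Big\|F[g_0]+\sum_j\xi_jN_{x_j}-W\Big\|_{C^r(K)}<\delta.$$
Apply Lemma 13 with $w_j=4C_Ve^{V(x_j)}\xi_j$, and put $g=g_0+h_n$. For large $n$, the function $g$ satisfies both smallness conditions. Lemma 15 then gives (i), and Lemma 12 gives (ii). ∎

## 5. Fitting by a Kernel

In a linear model, $b_\theta\rho_\theta=-\frac12\rho_{\rm d}\nabla\ln(2+\theta\cdot a)$, and $\phi:=\int k(\cdot,y)a(y)\rho_{\rm d}(y)\,dy$ does not depend on $\theta$. Formula (3) becomes

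$$F(\theta)=-\frac12\int\frac{\nabla\phi\,(\nabla a)^{\top}\theta}{2+\theta\cdot a}\,\rho_{\rm d}=\frac12\int\operatorname{div}(\rho_{\rm d}\nabla\phi)\,\ln\big(1+\tfrac12\theta\cdot a\big),\tag{9}$$

where the divergence is taken for each component of $\phi$. Let
$$\Gamma:=\int\phi\,a^{\top}\rho_{\rm d}$$
be the Gram matrix of the functions $a_i\rho_{\rm d}$ with respect to $k$. If $\Gamma$ is invertible, the components of $a$ are linearly independent.

### 5.1 Preparations

By orthogonalizing $p$ elements of $\mathcal T$ and scaling them down, we find $a^0\in C_c^\infty(\mathbb R^d;\mathbb R^p)$ that defines a linear model for $\bar\rho$ with $|a^0|\le\frac18$ and Gram matrix $\kappa I$, $\kappa>0$. Denote the associated function and field by $\phi^0$ and $F^0$, and set $\omega:=\operatorname{div}(\bar\rho\nabla\phi^0)$.

**Lemma 16.** *The vectors $\nabla\phi^0(x)e$, for $x,e\in\mathbb R^d$, span $\mathbb R^p$. Moreover, every vector in $\mathbb R^p$ is a finite combination of the vectors $\omega(x)$ with nonnegative coefficients.*

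*Proof.* For $\xi\ne0$, the function $\varphi:=\xi\cdot\phi^0$ is not constant. Indeed, its integral against $\xi\cdot a^0\bar\rho\in\mathcal T$ is $\kappa|\xi|^2$. This proves the first claim.

If the second claim fails, the convex cone generated by the $\omega(x)$ lies in a closed half-space. Then $\operatorname{div}(\bar\rho\nabla\varphi)\ge0$ for some $\xi\neq0$. As $\varphi$ is bounded, we can add a constant to make it nonnegative. Let $\chi_R$ be a cutoff that equals $1$ on $\{|x|\le R\}$ and satisfies $|\nabla\chi_R|\le1/R$. Testing against $\chi_R^2\varphi$ and using the Cauchy–Schwarz inequality gives
$$\int\chi_R^2|\nabla\varphi|^2\bar\rho\le4\int\varphi^2|\nabla\chi_R|^2\bar\rho\le\frac{4\|\varphi\|_\infty^2}{R^2}.$$
Letting $R\to\infty$ shows that $\varphi$ is constant, a contradiction. ∎

### 5.2 Construction of the Models

**Proof of Theorem 5.** *Step 1: Point-wise fitting.* In any linear model, with $v=1+\theta\cdot a\in[\frac12,\frac32]$,
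$$\nabla^2J(\theta)=\int\frac{aa^{\top}}{2v(1+v)}\,\rho_{\rm d}.$$
Hence $c_0I\preceq\nabla^2J\preceq\frac16I$ on $\mathbb B$, for some $c_0>0$. Since $\nabla J(0)=0$, update (P) satisfies $|\theta_{n+1}|\le(1-c_0\alpha\varepsilon)|\theta_n|$ for $\alpha\varepsilon\le1$.

*Step 2: Proof of (i).* Let
$$P(t):=\tfrac12(\cos2\pi t+\cos4\pi t),\qquad A(z):=\int_0^1\ln\big(1+\tfrac12zP(t)\big)\,dt\quad(|z|<2).$$
For every $j\ge2$, zero is a sum of $j$ terms from $\{\pm1,\pm2\}$. Thus $\int_0^1P^j>0$, and $A^{(j)}(0)\ne0$.

Differentiating in $c$ at $c=0$ shows that the closed span in $C^r(\mathbb B)$ of the functions $\theta\mapsto A(c\cdot\theta)$, $|c|<\frac18$, contains all monomials of degree at least $2$. It therefore contains the components of $W$. By Lemma 16, there are finitely many $\lambda_j>0$, $x_j\in\mathbb R^d$, and $|c_j|<\frac18$ with
$$\Big\|\frac12\sum_j\lambda_j\,\omega(x_j)A(c_j\cdot\theta)-W\Big\|_{C^r(\mathbb B)}<\delta.$$
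By continuity of $\omega$, we may take the $x_j$ distinct.

Place a ball of volume $\eta\lambda_j$ around each $x_j$, with $\eta$ so small that the balls are disjoint. Let $0\le\chi_j\le1$ be a smooth cutoff supported in the $j$th ball, and put $\zeta:=\sum_j\chi_jc_j$. If $\eta$ is small enough and each $\chi_j$ is close enough in $L^1$ to the indicator of its ball, then

$$\Big\|\frac1{2\eta}\int\omega(x)A(\zeta(x)\cdot\theta)\,dx-W\Big\|_{C^r(\mathbb B)}<\delta.\tag{10}$$

Let $Q$ be a periodic primitive of $P$, and let $x^1$ denote the first coordinate of $x$. For $\tau\in(0,1)$ and large $n$, define
$$a:=\tau a^0+\frac1{n\bar\rho}\,\partial_1\big(\bar\rho\,\zeta\,Q(nx^1)\big)=\tau a^0+\zeta P(nx^1)+O(1/n).$$
Then $a$ is supported in a fixed compact set, $\int a\bar\rho=0$, and $|a|\le\frac12$. Moving $\partial_1$ onto the kernel shows that $\phi\to\tau\phi^0$ in $C^2$ and $\Gamma\to\tau^2\kappa I$ as $n\to\infty$. In particular, $a$ defines a linear model for large $n$.

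Periodic averaging in the second formula of (9) gives
$$F(\theta)\longrightarrow\frac\tau2\int\omega(x)\int_0^1\ln\Big(1+\tfrac12\theta\cdot\big(\tau a^0(x)+\zeta(x)P(t)\big)\Big)dt\,dx.$$
All $\theta$-derivatives of $F$ are bounded uniformly in $n$, so this convergence holds in $C^r(\mathbb B)$. After division by $\tau\eta$, the limit converges as $\tau\to0$ to the field compared with $W$ in (10). Choosing first $\tau$ small and then $n$ large proves (i), with $\lambda=1/(\tau\eta)$.

*Step 3: Proof of (ii).* Consider the functions $\theta\mapsto(y\cdot\theta)/(2+c\cdot\theta)$, with $y\in\mathbb R^p$ and $|c|<\frac18$. Differentiating in $c$ shows that their closed span in $C^r(\mathbb B)$ contains all monomials of degree at least $1$. Since $W-F^0$ vanishes at $0$, Lemma 16 provides $(x_j,e_j,y_j,c_j)$, $1\le j\le N$, with

$$\Big\|F^0-\frac12\sum_j\nabla\phi^0(x_j)e_j\,\frac{y_j\cdot\theta}{2+c_j\cdot\theta}-W\Big\|_{C^r(\mathbb B)}<\delta.\tag{11}$$

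Again the $x_j$ may be taken distinct.

For small $w>0$, modify $a^0$ inside the balls of radius $w$ around the $x_j$, to obtain a smooth $a^w$ with
$$|a^w|\le\tfrac14,\qquad a^w(x_j)=c_j,\qquad\nabla a^w(x_j)=w^{-1}y_je_j^{\top}.$$
To do so, glue in the prescribed affine map on a sufficiently small ball around each $x_j$. Fix a cutoff $0\le\chi\le1$ that equals $1$ near all the $x_j$, and set
$$\rho_{\rm d}:=(1-Nw)\bar\rho+w\sum_js^{-d}\gamma\Big(\frac{\cdot-x_j}s\Big),\qquad a:=a^w-z\chi,\qquad z:=\frac{\int a^w\rho_{\rm d}}{\int\chi\rho_{\rm d}}.$$

Uniformly in $s>0$, we have $|z|=O(w)$ and $\|a\rho_{\rm d}-a^0\bar\rho\|_1=O(w)$. Consequently, $\|\phi-\phi^0\|_{C^2}=O(w)$ and $\Gamma=\kappa I+O(w)$. So $a$ defines a linear model for small $w$.

Split the first integral in (9) according to the components of $\rho_{\rm d}$. Let $s\to0$ and then $w\to0$. After integration by parts, the contribution of $(1-Nw)\bar\rho$ is
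$$\frac{1-Nw}2\int\operatorname{div}(\bar\rho\nabla\phi)\ln\big(1+\tfrac12\theta\cdot a\big).$$
It converges to $F^0$ in $C^r(\mathbb B)$ by dominated convergence.

For fixed $w$, both $z$ and $\phi$ converge as $s\to0$. Evaluated at their limits, the contribution of the $j$th Gaussian tends in $C^r(\mathbb B)$ to
$$-\frac12\nabla\phi(x_j)e_j\,\frac{y_j\cdot\theta}{2+(c_j-z)\cdot\theta}.$$
As $w\to0$, this tends to the $j$th term in (11). Choosing $w<\delta/N$ small and then $s$ small proves (ii). ∎

## 6. General Criteria

Fix a regular criterion and $\rho\in\mathcal Q$. For $\chi\in C_c^\infty(\mathbb R^d)$, define two linear functionals on $\mathcal T$:
$$L_1\chi(u):=\langle u,-\operatorname{div}(\rho\nabla\chi)\rangle_\rho,\qquad L_2\chi(u):=\int u\chi.$$
The map $L_2$ is injective. As $\rho_{\rm d}$ ranges over $\mathcal Q$, the function $\psi=\frac12\ln\frac{2\rho}{\rho+\rho_{\rm d}}$ ranges over
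$$\mathcal A:=\Big\{\psi\in C_c^\infty(\mathbb R^d):\ \psi<\tfrac12\ln2,\ \int\rho e^{-2\psi}=1\Big\},$$
the inverse correspondence being $\rho_{\rm d}=\rho(2e^{-2\psi}-1)$.

**Lemma 17.** *If $L_1\psi$ and $L_2\psi$ are linearly dependent for every $\psi\in\mathcal A$, then $L_1=cL_2$ for some $c>0$.*

*Proof.* Fix $u,u'\in\mathcal T$. The quadratic form
$$Q(\chi):=L_1\chi(u)\,L_2\chi(u')-L_1\chi(u')\,L_2\chi(u)$$
vanishes on $\mathcal A$. Take $\psi\in\mathcal A\setminus\{0\}$. The function $t\mapsto\int\rho e^{-2t\psi}$ is strictly convex and equals $1$ at $t=0$ and $t=1$. Its derivative at $t=1$ is therefore positive.

Given $\chi\in C_c^\infty(\mathbb R^d)$, the implicit function theorem yields $t(s)$ near $1$ with $t(s)(\psi+s\chi)\in\mathcal A$ for small $s$. Thus the polynomial $Q(\psi+s\chi)$ vanishes for small $s$, and its leading coefficient $Q(\chi)$ is zero.

As $u,u'$ are arbitrary, $L_1\chi=c(\chi)L_2\chi$ for every $\chi\ne0$. Comparing $\chi$, $\chi'$, and $\chi+\chi'$ for independent $\chi,\chi'$ shows that $c$ is constant. Testing with $u=-\operatorname{div}(\rho\nabla\chi)$ gives $\langle u,u\rangle_\rho=c\int|\nabla\chi|^2\rho$, so $c>0$. ∎

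**Proof of Theorem 6.** If the hypothesis of Lemma 17 holds at every $\rho\in\mathcal Q$, we obtain (5). Then (4) gives
$$F(\theta)=-c(\rho_\theta)\int\psi_\theta\nabla_\theta\rho_\theta=-c(\rho_\theta)\nabla J(\theta),$$
which is (i).

Otherwise, there are distinct $\rho,\rho_{\rm d}\in\mathcal Q$ for which $L_1\psi$ and $L_2\psi$ are independent. Choose $u\in\mathcal T$ with $L_1\psi(u)=-1$ and $L_2\psi(u)=1$. We construct a model that reaches $\rho$ with tangent $u$.

Put $w:=\rho-\rho_{\rm d}$, and regard $\mathcal J:=\operatorname{JSD}(\cdot,\rho_{\rm d})$ as a smooth function on the positive densities in $\rho_{\rm d}+\operatorname{span}(w,u)$. For some $\eta>0$, the density $\rho_{\rm d}+sw$ is positive for all $s\in[-\eta,1+\eta]$. By strict convexity, $\frac d{ds}\mathcal J(\rho_{\rm d}+sw)$ has the sign of $s$. In particular $d\mathcal J_\rho(w)>0$, while $d\mathcal J_\rho(u)=L_2\psi(u)=1$. Hence there is $\beta>0$ such that, in a neighborhood of $\rho$,

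$$d\mathcal J\big((1-t)w+tu\big)>0\qquad\text{for all }t\in[-\beta,1].\tag{12}$$

Take $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(0)=0$, $\zeta'(0)=1$, and $-\beta\le\zeta'\le1$. For small $\tau>0$, the curve
$$\rho^s:=\rho_{\rm d}+sw+\tau\,\zeta\Big(\frac{s-1}\tau\Big)(u-w),\qquad s\in[-\eta,1+\eta],$$
lies in $\mathcal Q$. It satisfies $\rho^0=\rho_{\rm d}$, $\rho^1=\rho$, and $\partial_s\rho^s|_{s=1}=u$. By (12), $\frac d{ds}\mathcal J(\rho^s)$ still has the sign of $s$.

Let $S:\mathbb R\to(-\eta,1+\eta)$ be an increasing diffeomorphism with $S(0)=0$, $S(1)=1$, and $S',S''$ bounded. Set $\rho_\theta:=\rho^{S(\theta)}$. Then $J'(\theta)$ has the sign of $\theta$, and $|J'(\theta)|\le L|\theta|$ for some $L$. For $\alpha\varepsilon\le1/L$, the iterates of (P) converge monotonically to the only zero of $J'$, which is $0$.

By (4), however, $F(1)=-S'(1)L_1\psi(u)>0$. Apply Lemma 3(iii) on the compact range of $s$. It provides $M,\eta'>0$ such that, for all small $\varepsilon$, we have $|F_\varepsilon|\le M$ on $\mathbb R$ and $F_\varepsilon>0$ on $[1,1+\eta']$. If $\alpha\varepsilon M\le\eta'$, update (S) maps $[1,\infty)$ into itself. Since $J$ increases on this interval, (ii) follows. ∎

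## Appendix A. Proofs for Section 2

**Proof of Lemma 3.** For $\theta$ in a compact set, $b_\theta$ and its $x$-derivatives are bounded. So $x\mapsto x+\varepsilon b_\theta(x)$ is a diffeomorphism for small $|\varepsilon|$. The law $\nu_{\theta,\varepsilon}$ then has a smooth positive density, and
$$\partial_\varepsilon\nu_{\theta,\varepsilon}\big|_{\varepsilon=0}=-\operatorname{div}(\rho_\theta b_\theta).$$

We may differentiate under the integral sign any number of times. For a localized model, everything depends on the parameters only within a compact subset of $\mathbb R^d$. For the translation model, all derivatives of $b_\theta$ and of the inverse diffeomorphism grow at most polynomially in $x$. Hence $\rho_{\theta'}/\gamma$, $\nu_{\theta,\varepsilon}/\gamma$, their reciprocals, and their parameter derivatives are $O(e^{C|x|})$, locally uniformly in the parameters. The growth condition on $f$ and the boundedness of $k$ then give integrable majorants.

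For (i), the gradient in (P) equals
$$\varepsilon\,\mathbb E\big[(\nabla_\theta G_\theta)^{\top}\nabla\psi_\theta(G_\theta)\big]=\varepsilon\,\nabla_{\theta'}\int\psi_\theta\rho_{\theta'}\Big|_{\theta'=\theta}=\varepsilon\nabla J(\theta),$$
because $\psi_\theta$ is the first variation of $\operatorname{JSD}(\cdot,\rho_{\rm d})$ at $\rho_\theta$.

For (ii) and (iii), let $H(\theta,\varepsilon):=-\nabla_{\theta'}\mathcal S(\rho_{\theta'},\nu_{\theta,\varepsilon})|_{\theta'=\theta}$. Since $\mathcal S$ is minimal on the diagonal and $b_0=0$, we have $H(\theta,0)=H(0,\varepsilon)=0$. Therefore
$$F_\varepsilon(\theta)=\frac{H(\theta,\varepsilon)}\varepsilon=\int_0^1\partial_\varepsilon H(\theta,t\varepsilon)\,dt\longrightarrow\partial_\varepsilon H(\theta,0).$$
In case (ii), $H$ is smooth, and the convergence holds locally in every $C^r$. In case (iii), $H$ is $C^1$, the convergence is locally uniform, and Definition 2 gives (4). The negative mixed second derivatives of $\mathcal S_f$ and $\mathcal S_k$ on the diagonal are $\int uu'/\rho$ and $\iint k(x,y)u(x)u'(y)$, respectively. Thus $F=-\int\phi_\theta\operatorname{div}(\rho_\theta b_\theta)$, and integration by parts gives (3). ∎

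## Appendix B. Proofs for Section 3

**Proof of Remark 8.** In Theorem 5, the fitting loss is quadratic in $\theta'$, with Hessian $\Gamma$. Its minimizer is $\theta+\varepsilon\Gamma^{-1}F_\varepsilon(\theta)$ whenever this point lies in $\mathbb B$. In both constructions, a positive multiple of $\Gamma$ is as close to $I$ as we wish.

In Theorem 4, the Hessian of the fitting loss at $\theta'=\theta$, $\varepsilon=0$ is $\Gamma=\int\nabla V\nabla V^{\top}\rho_{\rm d}$. It tends to $I$ as $\|g\|_\infty+\|\nabla g\|_2\to0$. Convexity of $f$ and $f''(1)=1$ give
$$f(t)-f'(1)(t-1)\ge c\min(|t-1|,|t-1|^2)$$
for some $c>0$. So a small value of $\mathcal S_f$ forces a small $L^1$ distance. As $\varepsilon\to0$, every $\theta'$ that fits at least as well as $\theta$ therefore tends to $\theta$, uniformly on compact sets. By the implicit function theorem, the global minimizer is unique and equals $\theta+\varepsilon\Gamma^{-1}F(\theta)+O(\varepsilon^2)$ in $C^r(K)$. ∎

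**Proof of Corollary 10.** Identify $\mathbb R^2$ with $\mathbb C$, and take $W(\theta)=(1-4|\theta|^2+i)\theta$ and $K=\{\varrho\le|\theta|\le1\}$. For Theorem 5(i), cut $W$ off near $0$. For small $\delta$ and $\varepsilon$, we have $|\lambda F_\varepsilon-W|\le|\theta|/4$ on $K$, where $\lambda=1$ except in Theorem 5(i). In Theorem 5(ii), this holds on all of $\mathbb B$, by the $C^1$ approximation and $F_\varepsilon(0)=0$.

With $t=\alpha\varepsilon/\lambda\le1/50$, update (S) becomes
$$\theta_{n+1}=(1+tz_n)\theta_n,\qquad|z_n-(1-4|\theta_n|^2+i)|\le\tfrac14,\qquad|z_n|\le4.$$
If $|\theta_n|\le\frac38$, then $|1+tz_n|\ge1+\frac3{16}t$. If $|\theta_n|\ge\frac58$, then $|1+tz_n|^2\le1-\frac14t$. Each step changes $|\theta_n|$ by at most $8\%$. So the iterates remain where the estimate is valid, enter the stated annulus, and stay in it. Since $\operatorname{Im}z_n\ge\frac34$, their argument increases by at least $t/2$ at each step. ∎

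**Proof of Example 11.** Write $\mathsf k(x)=e^{-x^2/2}$ and $M:=-\mathsf k''*\rho_{\rm d}$. By (3) and (6),
$$F'(0)=-\frac14\int MV''\rho_{\rm d}=-\frac14\int M\frac{(\rho_{\rm d}')^2}{\rho_{\rm d}}+\frac14\int M''\rho_{\rm d}.$$
The last term stays bounded as $s\to0$.

The measures $s^2(\rho_{\rm d}')^2\rho_{\rm d}^{-1}\,dx$ converge weakly to $0.1\,\delta_2$. For the upper bound, apply
$$\frac{(p_1'+p_2')^2}{p_1+p_2}\le\frac{(p_1')^2}{p_1}+\frac{(p_2')^2}{p_2}$$
to the two weighted components of $\rho_{\rm d}$. For the lower bound, use Fatou's lemma in the variable $(x-2)/s$.

Also, $M$ converges uniformly to $M_0=-0.9\,(\mathsf k*\gamma)''-0.1\,\mathsf k''(\cdot-2)$. Since $\mathsf k*\gamma=2^{-1/2}e^{-x^2/4}$,
$$M_0(2)=0.1-\frac{0.9}{2\sqrt2\,e}<0.$$
Hence $s^2F'(0)\to-M_0(2)/40>0$. On the other hand, $J''(0)=\frac14\int(\rho_{\rm d}')^2/\rho_{\rm d}>0$. ∎

## References

D. Brigo, B. Hanzon, and F. Le Gland. A differential geometric approach to nonlinear filtering: the projection filter. *IEEE Trans. Automat. Control*, 43:247–252, 1998.

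G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 2:303–314, 1989.

Y. Gao, Y. Jiao, Y. Wang, Y. Wang, C. Yang, and S. Zhang. Deep generative learning via variational gradient flow. In *ICML*, 2019.

I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In *NeurIPS*, 2014.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13:723–773, 2012.

A. Gretton, L. K. Wenliang, A. Galashov, J. Thornton, V. De Bortoli, and A. Doucet. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118, 2026.

Y.-J. Huang and Y. Zhang. GANs as gradient flows that converge. *J. Mach. Learn. Res.*, 24, 2023.

R. Johnson and T. Zhang. Composite functional gradient learning of generative adversarial models. In *ICML*, 2018.

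M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

S. Liu, W. Li, H. Zha, and H. Zhou. Neural parametric Fokker–Planck equation. *SIAM J. Numer. Anal.*, 60:1385–1449, 2022.

L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations*, 26:101–174, 2001.

C. Rowley, T. Colonius, and R. Murray. Model reduction for compressible flows using POD and Galerkin projection. *Physica D*, 189:115–129, 2004.

S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 3:5–7, 1976.

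D. Wang and Q. Liu. Learning to draw samples: with application to amortized MLE for generative adversarial learning. arXiv:1611.01722, 2016.

Y. Xu and Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

Y. Xu and Q. Li. Forward Euler for Wasserstein gradient flows: breakdown and regularization. arXiv:2509.13260, 2025.
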